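# Contractions Generated by Arbitrary Belief Bases: Axiomatic Characterizations and an Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which contractions of a belief set can be obtained by contracting some base for it, when the base is not given and may be infinite. We characterize, by finitely many first-order postulates, the operators generated by kernel, full meet and maxichoice contraction and, in countable languages, by transitively, maximizingly relational partial meet contraction. With two postulates that quantify universally over sets of sentences, we also characterize those generated by ensconcement-based contraction on a bounded ensconcement.

Our main result is that partial meet contraction itself has no such characterization. In classical propositional logic with countably infinitely many atoms, the operators it generates on any belief set containing a non-tautology form a complete analytic set. Hence no countable set of first-order postulates characterizes them, even if countable conjunctions and initial universal quantifiers over sets are allowed. We characterize them instead by a greatest fixed point.

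## 1 Introduction

A theory of belief change must say what happens to an agent's other beliefs when one belief is given up. In the AGM model (Alchourrón, Gärdenfors, and Makinson 1985), contraction acts on a *belief set*, which is closed under consequence. In the main alternative it acts on a *belief base*, and a derived belief survives only if it follows from the basic beliefs that survive.

Every base contraction induces a contraction of the corresponding belief set. The basic question about the two models is the converse: from the way an agent's beliefs change, can one tell whether there is a base behind them? Hansson (1993a; 1994; 1999) answered this for partial meet and kernel contraction on *finite* bases. His postulate of *finitude* allows only finitely many outcomes. With infinitely many atoms it excludes every AGM contraction of a belief set that contains a non-tautology, although these contractions are generated by a base, namely the belief set itself.

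Garapa, Fermé, and Reis (2016) admit infinite bases in their characterization of the severe withdrawals generated by bounded brutal contraction. They replace finitude by *base-reduction*, and add two postulates, *upper bound* and *lower bound*, that quantify over sets of sentences. But base-reduction mentions the base. It tests a proposed base, and does not tell us whether there is one.

In the present paper we ask when the base can be eliminated from such a characterization. For each construction below, we show that an operator generated by some base is generated by a largest one. The constructions differ in how hard that base is to define.

| Contraction on the base | Characterization of the generated operators |
|---|---|
| Kernel, full meet, maxichoice | Finitely many first-order postulates (Theorem 5) |
| Ensconcement-based, bounded | The same, with upper and lower bound (Theorem 6) |
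| Transitively, maximizingly relational | Finitely many first-order postulates, in countable languages (Theorem 7) |
| Partial meet | A greatest fixed point (Theorem 9), but no countable set of postulates in the sense of Definition 3 (Corollary 12) |

The last line is the main result. The impossibility holds already in classical propositional logic with countably infinitely many atoms. There the partial meet class lies between two finitely axiomatizable classes, the relational one and the kernel one. The proof also gives a decidable operator that is generated by partial meet contraction on some base, but on no hyperarithmetical base.

Earlier non-characterizability results concern other operators. Schlechta (2004) and Ben-Naim (2006) treat distance-based revision. Turán and Yaggie (2014) exclude finite sets of universal postulates for certain revisions based on finite partial orders. Klumpp and Ribeiro (2024) show that AGM contractions can be uncomputable, whereas in our example the operator is computable and its partial meet bases are not. Booth et al. (2011) and Ribeiro (2024) compare partial meet and kernel contraction on a given base. Our method of proving undefinability, a reduction from ill-founded trees, is standard in descriptive set theory (Kechris 1995).

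Section 2 gives the background. Section 3 presents the axiomatic characterizations, and Section 4 treats partial meet contraction. Section 5 concludes. All proofs are in the appendix.

## 2 Background

### 2.1 Formal preliminaries

The language $\mathcal L$ has the truth-functional connectives. $Cn$ is a Tarskian consequence operator that is supraclassical and compact and satisfies deduction. We write $A\vdash\alpha$ for $\alpha\in Cn(A)$. Throughout, $K=Cn(K)$ is a belief set and $K^+=K\setminus Cn(\emptyset)$. Conjunctions of sentences are finite, and the empty conjunction is $\top$. The symbol $\subset$ denotes proper inclusion.

### 2.2 Withdrawals and epistemic entrenchment

An operator on $K$ assigns a set of sentences $K\div\alpha$ to each sentence $\alpha$. We call it a *withdrawal* if it satisfies:

**(÷1)** $K\div\alpha=Cn(K\div\alpha)$.

**(÷2)** $K\div\alpha\subseteq K$.

**(÷3)** If $\alpha\notin K^+$, then $K\subseteq K\div\alpha$.

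**(÷4)** If $\nvdash\alpha$, then $\alpha\notin K\div\alpha$.

**(÷6)** If $\vdash\alpha\leftrightarrow\beta$, then $K\div\alpha=K\div\beta$.

We will also use the following known postulates (see Hansson 1999; Garapa, Fermé, and Reis 2016).

**(÷8)** If $\alpha\notin K\div(\alpha\wedge\beta)$, then $K\div(\alpha\wedge\beta)\subseteq K\div\alpha$.

**(Trisection)** If $\beta\in K\div(\alpha\wedge\beta)$, then $\beta\in K\div(\alpha\wedge\beta\wedge\delta)$.

**(Symmetry)** If $\alpha\in K\div\delta\Leftrightarrow\beta\in K\div\delta$ for all $\delta$, then $K\div\alpha=K\div\beta$.

**(Upper Bound)** If $\emptyset\ne X\subseteq K^+$, then $\{K\div\alpha:\alpha\in X\}$ has a greatest member under inclusion.

**(Lower Bound)** If $\emptyset\ne X\subseteq K^+$, then $\{K\div\alpha:\alpha\in X\}$ has a least member under inclusion.

Of the axioms for epistemic entrenchment (Gärdenfors and Makinson 1988) we need three. Together they imply that $\le$ is connected. Its strict part is written $<$.

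**(EE1)** $\le$ is transitive.

**(EE2)** If $\alpha\vdash\beta$, then $\alpha\le\beta$.

**(EE3)** $\alpha\le\alpha\wedge\beta$ or $\beta\le\alpha\wedge\beta$.

### 2.3 Partial meet and kernel contraction

$A\bot\alpha$ is the set of maximal subsets of $A$ that do not imply $\alpha$. By compactness, every subset of $A$ that does not imply $\alpha$ extends to one of them. A *selection function* $\gamma$ picks a non-empty subset of $A\bot\alpha$ if $\nvdash\alpha$, and picks $\{A\}$ otherwise. It defines the *partial meet contraction* $A-\alpha=\bigcap\gamma(A\bot\alpha)$.

The contraction is *maxichoice* if $\gamma$ always picks one set, and *full meet* if it picks all of $A\bot\alpha$ whenever $\nvdash\alpha$. It is *transitively, maximizingly relational* (TMR) if there is a transitive relation $\sqsubseteq$ on the subsets of $A$ such that:

- if $Y\subset X$, then $Y\sqsubseteq X$ and $X\not\sqsubseteq Y$;
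- if $\nvdash\alpha$, then $\gamma(A\bot\alpha)=\{X\in A\bot\alpha: Y\sqsubseteq X\text{ for all }Y\in A\bot\alpha\}$.

*Kernel contraction* (Hansson 1994) instead removes elements from the minimal subsets of $A$ that imply $\alpha$. We use it only through the following characterization, which holds for bases of any size.

**Observation 1** (Hansson 1994; 1999; Hansson and Wassermann 2002). An operator $-$ on $A$ is a kernel contraction if and only if it satisfies:

**(Success)** If $\nvdash\alpha$, then $A-\alpha\nvdash\alpha$.

**(Inclusion)** $A-\alpha\subseteq A$.

**(Uniformity)** If $\alpha$ and $\beta$ are implied by the same subsets of $A$, then $A-\alpha=A-\beta$.

**(Core-retainment)** If $\chi\in A\setminus(A-\alpha)$, there is $X\subseteq A$ with $X\nvdash\alpha$ and $X\vdash\chi\to\alpha$.

It is a partial meet contraction if and only if it satisfies success, inclusion, uniformity and *relevance*, which is core-retainment with the added requirement $A-\alpha\subseteq X$.

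### 2.4 Ensconcement

An *ensconcement* (Williams 1994) is a total preorder $\preceq$ on $A$ with two properties. First, no non-tautology $\beta\in A$ follows from $\{\chi\in A:\beta\prec\chi\}$. Second, the tautologies in $A$ are tied and lie strictly above the other elements. It is *bounded* if every non-empty subset of $A$ has a least and a greatest element, that is, if it has finitely many ranks. Put

$$cut_\prec(\alpha)=\{\beta\in A:\{\chi\in A:\beta\preceq\chi\}\nvdash\alpha\}.$$

For $\nvdash\alpha$, *brutal contraction* keeps just $cut_\prec(\alpha)$, while *ensconcement-based contraction* keeps $\{\chi\in A:cut_\prec(\alpha)\vdash\alpha\vee\chi\}$. Both keep $A$ if $\vdash\alpha$. For a given base, they are studied by Fermé, Krevneris, and Reis (2008) and Fermé, Garapa, and Reis (2017).

### 2.5 Base-generated operators

**Definition 2.** Let $\div$ be an operator on $K$. A set $A$ is a *partial meet base* of $\div$ if $Cn(A)=K$ and some partial meet contraction on $A$ satisfies $K\div\alpha=Cn(A-\alpha)$ for all $\alpha$. If there is such a base, $\div$ is *generated by partial meet contraction*. We use the same terms for the other constructions.

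A set $A\subseteq K$ *supports* $\div$ if $K\div\alpha=Cn(A\cap(K\div\alpha))$ for all $\alpha$.

For withdrawals, support is the base-reduction postulate of Garapa, Fermé, and Reis (2016).

For consistent $K$, Hansson (1993a) characterizes the operators that have a finite partial meet base. They are the withdrawals that satisfy symmetry and:

**(Finitude)** There is a finite set $A$ such that each $K\div\alpha$ is the closure of a subset of $A$.

**(Conservativity)** If $K\div\beta\not\subseteq K\div\alpha$, there is $\delta$ such that $K\div\alpha\subseteq K\div\delta\nvdash\alpha$ and $(K\div\beta)\cup(K\div\delta)\vdash\alpha$.

An impossibility theorem needs a precise notion of postulate. We adopt a broad one.

**Definition 3.** Let $\tau,\tau'$ range over truth-functional combinations of sentence variables and particular sentences.

A *first-order postulate* is a closed finite formula built from the statements $\vdash\tau$, $\tau\in K$ and $\tau\in K\div\tau'$ by connectives and quantifiers over sentences.

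A *generalized postulate* may also contain countable conjunctions and disjunctions, and statements $\tau\in X$, where the set variables $X$ are universally quantified at the front of the formula.

Upper bound, lower bound and finitude are generalized postulates. All the other postulates for $\div$ stated above are first-order. For (÷1) and conservativity, this uses compactness.

## 3 Axiomatic Characterizations of Base-Generated Operators

In this section we replace the base in base-reduction by a set $B$ defined from $\div$ alone. It consists of the beliefs that behave, under every contraction, as basic beliefs would.

**($B$-reduction)** If $\beta\in K\div\alpha$, then $\chi\vdash\beta$ for some $\chi\in B\cap(K\div\alpha)$.

This says that every surviving belief has a surviving reason in $B$. Each set $B$ in this section has a first-order definition, so the corresponding postulate is first-order.

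### 3.1 Kernel, full meet and maxichoice contraction

**Definition 4.** Say that $\chi$ *contributes to* $\alpha$ if there is $\delta$ such that $\alpha\notin K\div\delta$ and $\chi\to\alpha\in K\div\delta$. Let:

- $B_k$ be the set of $\chi\in K$ such that, for all $\alpha$, if $\chi\notin K\div\alpha$ then $\chi$ contributes to $\alpha$;
- $B_f$ be the set of $\chi\in K$ such that, for all $\alpha$, $\chi\notin K\div\alpha$ if and only if $\chi$ contributes to $\alpha$;
- $B_m$ be the set of $\chi\in K$ such that, for all $\alpha$, if $\chi\notin K\div\alpha$ then $\chi\to\alpha\in K\div\alpha$.

These conditions are modelled on Hansson's conservativity postulates. They apply to single beliefs, because an outcome need no longer be expressible by one sentence.

**Theorem 5.** An operator on $K$ is generated by kernel contraction if and only if it is a withdrawal that satisfies symmetry and $B_k$-reduction. In that case $B_k$ is its largest kernel base. The same holds for full meet contraction with $B_f$, and for maxichoice contraction with $B_m$.

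### 3.2 Ensconcement-based contraction

The next set is suggested by the postulate of disjunctive elimination (Fermé, Krevneris, and Reis 2008):

$$B_e=\{\chi\in K:\text{for all }\alpha,\text{ if }\alpha\vee\chi\in K\div\alpha\text{ then }\chi\in K\div\alpha\}.$$

Put $K\div_s\alpha=\bigcap_\beta K\div(\alpha\wedge\beta)$ if $\nvdash\alpha$, and $K\div_s\alpha=K$ otherwise. Under the postulates below, this is the severe withdrawal associated with $\div$ in the manner of Rott and Pagnucco (1999).

**Theorem 6.** An operator $\div$ on $K$ is generated by ensconcement-based contraction on a bounded ensconcement if and only if:

1. $\div$ is a withdrawal that satisfies (÷8), trisection and $B_e$-reduction; and
2. $\div_s$ satisfies upper bound, lower bound and $B_e$-reduction.

In that case $B_e$ is the largest base that generates $\div$ in this way.

Our proof does not use the theorems that link entrenchment and ensconcement, in which Mercado, Grimaldi, and Rodriguez (2023) report a flaw.

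### 3.3 Relational partial meet contraction

The usual way of reading an entrenchment off a contraction fails here. With base $\{p,q\}$, contraction by $p\wedge q$ may remove $p\vee q$, even though $p\vee q$ survives contraction by $p$ and contraction by $q$. We therefore modify the definition of Gärdenfors and Makinson (1988):

$$\alpha\le\beta\quad\text{iff}\quad\vdash\beta,\ \text{ or }\ \alpha\notin K\div(\alpha\wedge\delta)\text{ for every }\delta\text{ with }\beta\vdash\delta.$$

For $\alpha\in K^+$, let

$$R(\alpha)=\bigcup\{K\div\delta:\alpha\vdash\delta\text{ and }\delta\le\alpha\}.$$

These are the beliefs that survive some way of removing $\alpha$ that is no more costly than necessary. We introduce two postulates:

**(Ordering)** $\le$ satisfies (EE1)–(EE3).

**(Retention)** If $\alpha\in K^+$ and $\alpha<\beta$, then $\beta\in R(\alpha)$.

Let $B_t$ be the set of $\chi\in K$ such that, for all $\alpha\in K^+$:

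- **(t1)** $\chi\in K\div\alpha$ if and only if $\alpha<\alpha\vee\chi$;
- **(t2)** if $\chi\notin K\div\alpha$ and $\alpha\le\beta$, then $\chi\to\beta\in R(\alpha)$.

**Theorem 7.** Let $\mathcal L$ be countable. An operator on $K$ is generated by TMR contraction if and only if it is a withdrawal that satisfies ordering, retention and $B_t$-reduction. In that case $B_t$ is its largest TMR base.

The proof also characterizes TMR contraction on a given base.

**Corollary 8.** Let $\mathcal L$ be countable, let $-$ be an operator on $A$, and put $Cn(A)\div\alpha=Cn(A-\alpha)$. Then $-$ is a TMR contraction if and only if $A-\alpha=A\cap Cn(A-\alpha)$ for all $\alpha$, $\div$ is a withdrawal that satisfies ordering and retention, and $A\subseteq B_t$.

## 4 Operators Generated by Partial Meet Contraction

### 4.1 The largest base

Under relevance, the removal of one basic belief must be justified by other basic beliefs, whose own removals must be justified in turn. For $X\subseteq K$, let $\Phi(X)$ be the set of $\chi\in K$ with the following property: whenever $\chi\notin K\div\alpha$, there is a finite $Y\subseteq X$ such that

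$$(K\div\alpha)\cup Y\nvdash\alpha\qquad\text{and}\qquad(K\div\alpha)\cup Y\vdash\chi\to\alpha.$$

Since $\Phi$ is monotone, it has a greatest fixed point

$$B_p=\bigcup\{X\subseteq K:X\subseteq\Phi(X)\}.$$

This is the eventual value of the sequence $B^0=K$, $B^{\xi+1}=\Phi(B^\xi)$, with intersections at limit ordinals.

**Theorem 9.** An operator on $K$ is generated by partial meet contraction if and only if it is a withdrawal that satisfies symmetry and $B_p$-reduction. In that case $B_p$ is its largest partial meet base.

In two cases the fixed point can be avoided. Let $B_c$ be the set of $\chi\in K$ such that, whenever $\chi\notin K\div\alpha$, there is $\delta$ with $K\div\alpha\subseteq K\div\delta$, $\alpha\notin K\div\delta$ and $\chi\to\alpha\in K\div\delta$.

**Observation 10.** Suppose that $\div$ satisfies (÷8), or that every $K\div\alpha$ is the closure of a finite set. Then $\div$ is generated by partial meet contraction if and only if it is a withdrawal that satisfies symmetry and $B_c$-reduction.

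In the second case, $B_c$-reduction says that a sentence axiomatizing an outcome belongs to $B_c$, which is Hansson's conservativity.

### 4.2 Impossibility of an axiomatic characterization

In this subsection $\mathcal L$ is a propositional language with countably infinitely many atoms, and $Cn$ is classical consequence. We identify an operator with the set $\{(\alpha,\beta):\beta\in K\div\alpha\}$, a point of the Cantor space $2^{\mathcal L\times\mathcal L}$.

A *tree* is a set of finite sequences of natural numbers closed under initial segments. A *branch* is an infinite sequence all of whose finite initial segments are in the tree. A set is *analytic* if it is the projection of a Borel set, and *coanalytic* if its complement is analytic. An analytic set is *complete* if every analytic subset of Cantor space is its preimage under a continuous map. We use two classical facts:

- The set of trees that have a branch is complete analytic, and hence is not coanalytic (Kechris 1995, Section 27.A).
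- There is a decidable tree that has a branch but no hyperarithmetical branch (Kleene; see Rogers 1967, Chapter 16).

We can now state the main result.

**Theorem 11.** Let $K\ne Cn(\emptyset)$. There is a continuous map $T\mapsto\div_T$ from trees to withdrawals on $K$, with $\div_T$ decidable relative to $T$ and $K$, such that:

(a) if $\div_T$ has a partial meet base $A$, then $T$ has a branch that is arithmetical in $A$ and $T$;

(b) if $T$ has a branch, then $\div_T$ has a partial meet base that is closed under conjunction and disjunction.

Consequently, the operators on $K$ generated by partial meet contraction form a complete analytic set.

The operator forces every partial meet base to contain a belief attached to the root of a tree. A belief attached to a node is lost in certain contractions, and relevance can justify those losses only by beliefs attached to children of that node. So a base exists exactly when the justifications can go on forever.

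**Corollary 12.** Let $K\neq Cn(\emptyset)$. No countable set of generalized postulates, and in particular no set of first-order postulates, characterizes the operators on $K$ generated by partial meet contraction. The same holds if the base is required to be closed under disjunction.

Disjunctively closed bases were studied by Hansson (1993b). The theorem also shows how hard it is to find a base when one exists.

**Corollary 13.**

(a) Let $p$ be an atom. There is a decidable operator on $Cn(\{p\})$ that has a partial meet base but no hyperarithmetical one. The same operator has an arithmetical kernel base.

(b) Let $K\ne Cn(\emptyset)$. For every countable ordinal $\xi$ there is a withdrawal on $K$ for which $B^\xi\ne B_p$.

## 5 Conclusions

We have characterized the belief set contractions generated by six constructions on possibly infinite bases, and identified the largest generating base in each case. For five of them, finitely many postulates about the operator suffice. For partial meet contraction, a fixed point does the work, and no countable set of generalized postulates can replace it. Thus Hansson's theorem for finite bases has no extension of the same form to arbitrary bases.

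Theorem 6 assumes a bounded ensconcement, and Theorem 7 a countable language. We have not removed these assumptions, and we have not treated relational contraction without the maximizing property.

## Appendix: Proofs

### Previous Lemmas

**Lemma 14.** Let $A$ be a kernel base of $\div$. (Every partial meet base is one, by Observation 1.)

(a) If $Y\subseteq A$ is finite, $Y\nvdash\alpha$ and $\delta=\bigwedge Y\to\alpha$, then $Y\subseteq K\div\delta$ and $\alpha\notin K\div\delta$.

(b) $\div$ is a withdrawal that satisfies symmetry, and $A$ supports it.

*Proof.* (a) Since $\nvdash\delta$ and $\alpha\vdash\delta$, success gives $\alpha\notin K\div\delta$. Suppose $\chi\in Y\setminus(A-\delta)$. Core-retainment gives $X$ with $X\nvdash\delta$ and $X\vdash\chi\to\delta$. But $\neg\chi\vdash\delta$, so $X\vdash\delta$, a contradiction.

(b) Support, (÷1), (÷2) and (÷4) are immediate. Core-retainment gives (÷3), and uniformity gives (÷6).

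For symmetry, let $K\div\alpha\ne K\div\beta$. By uniformity and compactness, some finite $Y\subseteq A$ implies just one of the two sentences, say $\beta$. By (a), some $K\div\delta$ contains $\beta$ and omits $\alpha$. ∎

**Lemma 15.** Let $A\subseteq K$ support a withdrawal $\div$, and put $A-\alpha=A\cap(K\div\alpha)$. Then $Cn(A)=K$, $Cn(A-\alpha)=K\div\alpha$, and $-$ satisfies success and inclusion. If $\div$ satisfies symmetry, then $-$ satisfies uniformity.

*Proof.* The first claims follow from the definitions and $K\div\top=K$. If the same subsets of $A$ imply $\alpha$ and $\beta$, this holds in particular for the sets $A-\delta$. Symmetry then gives $K\div\alpha=K\div\beta$. ∎

**Lemma 16.** A set $A\subseteq K$ is a partial meet base of $\div$ if and only if $\div$ is a withdrawal that satisfies symmetry, $A$ supports $\div$, and $A\subseteq\Phi(A)$.

*Proof.* ($\Rightarrow$) By Lemma 14, only the last condition remains. Let $\chi\in A\setminus(K\div\alpha)$. Take $X$ as in relevance, and a finite $Y\subseteq X$ that implies $\chi\to\alpha$. Then $(K\div\alpha)\cup Y\subseteq Cn(X)$ does not imply $\alpha$.

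($\Leftarrow$) The operator of Lemma 15 satisfies relevance with $X=(A-\alpha)\cup Y$, where $Y$ comes from the definition of $\Phi$. Apply Observation 1. ∎

### Proofs

In Theorems 5–7 and Observation 10, given a generating base $A$, we show that every conjunction of elements of $A$ lies in the relevant set $B$. This gives $A\subseteq B$ and, by compactness, $B$-reduction.

#### Proof of Theorem 5

*From construction to postulates.* Let $A$ be a base of the kind in question. Lemma 14 gives the withdrawal postulates and symmetry. Let $\chi$ be a conjunction of elements of $A$.

If $\chi\notin K\div\alpha$, some conjunct is missing from $A-\alpha$. By core-retainment and compactness, there is a finite $Y\subseteq A$ with $Y\nvdash\alpha$ and $Y\vdash\chi\to\alpha$. By Lemma 14(a), $\chi$ contributes to $\alpha$. So $\chi\in B_k$.

In the maxichoice case, $A-\alpha$ is itself a member of $A\bot\alpha$ omitting that conjunct, so it implies $\chi\to\alpha$. Thus $\chi\in B_m$.

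In the full meet case, suppose that $\chi$ contributes to $\alpha$ through $\delta$. Extend $A-\delta$ to $X\in A\bot\alpha$. Since $X\vdash\chi\to\alpha$, we have $X\nvdash\chi$, and so $\chi\notin K\div\alpha$. Thus $\chi\in B_f$.

*From postulates to construction.* Let $A$ be the relevant set $B$, and define $-$ as in Lemma 15.

For $B_k$ and $B_f$: if $\chi\in A\setminus(A-\alpha)$, then $\chi$ contributes to $\alpha$ through some $\delta$. The set $A-\delta$ witnesses core-retainment. So $-$ is a kernel contraction.

For $B_f$ we must also show that $A-\alpha=\bigcap(A\bot\alpha)$ when $\nvdash\alpha$. If $\chi\in A\setminus(A-\alpha)$, any extension of the above witness to a member of $A\bot\alpha$ omits $\chi$. Conversely, suppose that $X\in A\bot\alpha$ omits $\chi\in A$. Then a finite subset of $X$ implies $\chi\to\alpha$. By Lemma 14(a), $\chi$ contributes to $\alpha$, so $\chi\notin A-\alpha$.

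For $B_m$: by its definition and success, $A-\alpha\in A\bot\alpha$ whenever $\nvdash\alpha$. By uniformity, $A-\alpha$ depends only on $A\bot\alpha$. So $\gamma(A\bot\alpha)=\{A-\alpha\}$ is a selection function. ∎

#### Proof of Theorem 6

Write $S(\alpha)$ for $K\div_s\alpha$.

*From construction to postulates.* Let $A=U_0\supset\dots\supset U_n=A\cap Cn(\emptyset)$ be obtained by deleting the ranks of non-tautologies one at a time, from the bottom. Let $r(\alpha)$ be the least $i$ with $U_i\nvdash\alpha$, and let $r(\alpha)=\infty$ for tautologies. Then $r(\alpha\wedge\beta)=\min(r(\alpha),r(\beta))$.

Let $\nvdash\alpha$. Then $cut_\prec(\alpha)=U_{r(\alpha)}\subseteq A-\alpha$, and $U_{r(\alpha)}\cup\{\neg\alpha\}$ implies every element of $A-\alpha$. Hence

$$\text{if }\alpha\vdash\beta,\text{ then }\quad\beta\in K\div\alpha\iff U_{r(\alpha)}\vdash\beta\iff r(\alpha)<r(\beta).\tag{1}$$

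This gives (÷4) and trisection. The other withdrawal postulates are immediate. If $\alpha\notin K\div(\alpha\wedge\beta)$, then $r(\alpha\wedge\beta)=r(\alpha)$ by (1). So $A-(\alpha\wedge\beta)\subseteq A-\alpha$, which gives (÷8).

For $\nvdash\alpha$ we have $S(\alpha)=Cn(U_{r(\alpha)})$. Indeed, $U_{r(\alpha)}\subseteq A-(\alpha\wedge\beta)$ for every $\beta$. Conversely, $\beta\in S(\alpha)$ gives $\beta\in K\div(\alpha\wedge\beta)$, and so $r(\alpha)<r(\beta)$ by (1). The values of $S$ thus form a finite chain, which gives upper and lower bound.

Finally, let $\chi$ be a conjunction of elements of $A$, with $\nvdash\alpha$ and $\alpha\vee\chi\in K\div\alpha$. By (1), $U_{r(\alpha)}\vdash\alpha\vee\chi$, so every conjunct lies in $A-\alpha$. Hence $\chi\in B_e$. All values of $\div$ and $S$ are closures of subsets of $A$, so both satisfy $B_e$-reduction.

*From postulates to construction.* For $\nvdash\alpha$, $S(\alpha)$ is a belief set that omits $\alpha$. We claim that

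$$S(\alpha)=\{\beta:\beta\in K\div(\alpha\wedge\beta)\}.\tag{2}$$

One inclusion is trivial. Let $\beta\in K\div(\alpha\wedge\beta)$, and let $\delta$ be arbitrary. By trisection, $K\div(\alpha\wedge\beta\wedge\delta)$ contains $\beta$, so it omits $\alpha\wedge\delta$. By (÷8), $\beta\in K\div(\alpha\wedge\delta)$. This proves (2).

Next we claim that

$$\text{if }\nvdash\beta\text{ and }\alpha\notin S(\beta),\text{ then }S(\beta)\subseteq S(\alpha).\tag{3}$$

Let $\chi\in S(\beta)$ and $M=K\div(\alpha\wedge\beta\wedge\chi)$. Then $\chi\in M$, so $\alpha\wedge\beta\notin M$. By (÷8), $M\subseteq K\div(\alpha\wedge\beta)$, and the latter omits $\alpha$ by (2). So $\alpha\wedge\chi\notin M$, and (÷8) gives $\chi\in K\div(\alpha\wedge\chi)$. By (2), $\chi\in S(\alpha)$.

By upper and lower bound, the values of $S$ on $K^+$ form a chain with no infinite strictly monotone sequence. So they form a finite chain $S_1\supset\dots\supset S_n$, properly below $S_0=K$. If $\alpha\in K^+$ and $S(\alpha)=S_i$, then $\alpha\in S_{i-1}\setminus S_i$, by (3). In particular, $S_n=Cn(\emptyset)$.

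Let $A=B_e$, and rank each $\chi\in A$ by the largest $i$ with $\chi\in S_i$. By $B_e$-reduction, $Cn(A\cap S_i)=S_i$ for every $i$. So the ranking is a bounded ensconcement, and $cut_\prec(\alpha)=A\cap S(\alpha)$ for $\alpha\in K^+$. For such $\alpha$, and for $\chi\in A$, (2) and the definition of $B_e$ give

$$cut_\prec(\alpha)\vdash\alpha\vee\chi\iff\alpha\vee\chi\in S(\alpha)\iff\alpha\vee\chi\in K\div\alpha\iff\chi\in K\div\alpha.$$

Thus $A-\alpha=A\cap(K\div\alpha)$. For $\alpha\notin K^+$, both sides equal $A$. By Lemma 15, this contraction generates $\div$. ∎

#### Proof of Theorem 7

*From construction to postulates.* Let $A$, $\gamma$ and $\sqsubseteq$ generate $\div$, which is a withdrawal by Lemma 14. For $\nvdash\alpha$, put $\Gamma(\alpha)=\gamma(A\bot\alpha)$. By transitivity and the maximizing property, $\Gamma(\alpha)$ consists exactly of the $\sqsubseteq$-greatest subsets of $A$ that do not imply $\alpha$.

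Let $\alpha\le^*\beta$ mean that either $\vdash\beta$, or neither sentence is a tautology and $Y\sqsubseteq X$ for all $X\in\Gamma(\alpha)$ and $Y\in\Gamma(\beta)$. This relation is transitive. For $\nvdash\alpha$ and $X\in\Gamma(\alpha)$ we have:

- (i) If $X\nvdash\beta$, then $\beta\le^*\alpha$.
- (ii) If $\alpha\le^*\beta$, then $X\in\Gamma(\alpha\wedge\beta)$.
- (iii) If $X\vdash\tau$, there is $\delta$ with $\alpha\vdash\delta$, $\delta\le^*\alpha$ and $\tau\in K\div\delta$.

Claim (i) follows from the description of $\Gamma(\beta)$. Claim (ii) holds because a set that fails to imply $\alpha\wedge\beta$ fails to imply $\alpha$ or $\beta$. For (iii), take a finite $Y\subseteq X$ that implies $\tau$, and put $\delta=\bigwedge Y\to\alpha$. Then $X\nvdash\delta$, so (i) and Lemma 14(a) apply.

Applying (i) to a member of $\Gamma(\beta)$ gives (EE2) for $\le^*$. Applying it to a member of $\Gamma(\alpha\wedge\beta)$ gives (EE3).

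**Ordering and retention.** We show that $\le$ equals $\le^*$. We may assume $\nvdash\beta$.

If $\alpha\le^*\beta$ and $\beta\vdash\delta$, then $\alpha\le^*\delta$. By (ii), $\Gamma(\alpha)\subseteq\Gamma(\alpha\wedge\delta)$, so $\alpha\notin K\div(\alpha\wedge\delta)$. Hence $\alpha\le\beta$.

Now suppose $\alpha\not\le^*\beta$. By (i), the members of $\Gamma(\beta)$ imply $\alpha$. By (iii), there is $\delta$ with $\beta\vdash\delta$, $\delta\le^*\beta$ and $\alpha\in K\div\delta$. Every $Z\in\Gamma(\alpha\wedge\delta)$ implies $\alpha$, since otherwise $\alpha\le^*\alpha\wedge\delta\le^*\delta\le^*\beta$. So $Z\nvdash\delta$, and therefore $Z\in\Gamma(\delta)$. It follows that $\alpha\in K\div\delta\subseteq K\div(\alpha\wedge\delta)$. Hence $\alpha\not\le\beta$.

This proves ordering. Retention follows from (i) and (iii).

**$B_t$-reduction.** Let $\chi$ be a conjunction of elements of $A$, and let $\alpha\in K^+$. If $\alpha\vee\chi\le\alpha$, then $\Gamma(\alpha\vee\chi)\subseteq\Gamma(\alpha)$ by (ii), so $\chi\notin K\div\alpha$.

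Conversely, let $\chi\notin K\div\alpha$. Some $X\in\Gamma(\alpha)$ omits a conjunct of $\chi$. Whenever $\alpha\le\beta$, (ii) gives $X\in A\bot(\alpha\wedge\beta)$, and so $X\vdash\chi\to\beta$. By (iii), this proves (t2). Taking $\beta=\alpha$ gives $X\nvdash\alpha\vee\chi$, so $\alpha\vee\chi\le\alpha$ by (i). This proves (t1).

*From postulates to construction.* Let $\div$ be a withdrawal that satisfies ordering and retention. Let $A$ be any subset of $B_t$ that supports $\div$. We show that $\alpha\mapsto A\cap(K\div\alpha)$ is a TMR contraction. The theorem is the case $A=B_t$.

By the definition of $\le$, if $\delta\le\alpha$ and $\nvdash\alpha$, then $\nvdash\delta$. For $\alpha\in K^+$, call $X\subseteq A$ *$\alpha$-good* if:

- (g1) $X\nvdash\alpha$;
- (g2) $X\vdash\beta$ whenever $\alpha<\beta$;
- (g3) $X\vdash\chi\to\beta$ whenever $\chi\in A\setminus X$ and $\alpha\le\beta$.

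**Good sets exist.** Since $\mathcal L$ is countable, we can list in one sequence all $\beta$ with $\alpha<\beta$, and all pairs $(\chi,\beta)$ with $\chi\in A$ and $\alpha\le\beta$. We build sentences $\alpha=\delta_0\vdash\delta_1\vdash\cdots$ with $\delta_n\le\alpha$. At step $n$, choose $\tau\in R(\delta_n)$ as follows.

- If the $n$-th item is $\beta$, take $\tau=\beta$, by retention.
- If it is $(\chi,\beta)$ and $\chi\in K\div\delta_n$, take $\tau=\chi$.
- If it is $(\chi,\beta)$ and $\chi\notin K\div\delta_n$, take $\tau=\chi\to\beta$, by (t2).

There is $\delta$ with $\delta_n\vdash\delta$, $\delta\le\delta_n$ and $\tau\in K\div\delta$. By support, some conjunction $\zeta_n$ of elements of $A\cap(K\div\delta)$ implies $\tau$. By (t1) for the conjuncts and (EE1)–(EE3), $\delta<\delta\vee\zeta_n$. Since $\delta$ is equivalent to $(\delta\vee\zeta_n)\wedge(\delta\vee\neg\zeta_n)$, (EE3) gives $\delta\vee\neg\zeta_n\le\delta$. Put $\delta_{n+1}=\delta\vee\neg\zeta_n$.

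The sentence $\alpha\vee\neg\zeta_0\vee\dots\vee\neg\zeta_n$ implies the non-tautology $\delta_{n+1}$. So, by compactness, $X=A\cap Cn(\{\zeta_0,\zeta_1,\dots\})$ satisfies (g1). It implies every $\zeta_n$, so it satisfies (g2) and (g3).

**The relation.** Put $Y\sqsubseteq X$ if $Y\subseteq X$, or if there are $\alpha\in K^+$ and $\beta$ such that $\alpha\le\beta$, $X$ includes an $\alpha$-good set, and $Y\nvdash\beta$.

For transitivity, let $Z\sqsubseteq Y\sqsubseteq X$. If either step is an inclusion, then $Z\sqsubseteq X$ at once. Otherwise, let $(\alpha,\beta)$ witness the first step and $(\alpha',\beta')$ the second. The set $Y$ includes an $\alpha$-good set and does not imply $\beta'$, so $\beta'\le\alpha$ by (g2). Hence $\alpha'\le\beta$, and $(\alpha',\beta)$ witnesses $Z\sqsubseteq X$.

For the maximizing property, let $Y\subset X$. If $Y$ includes an $\alpha$-good set and $\alpha\le\beta$, then $X\vdash\beta$ by (g3). So $X\not\sqsubseteq Y$.

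**The contraction.** Let $\gamma$ be given by $\sqsubseteq$, and let $\alpha\in K^+$. Every $\alpha$-good set belongs to $A\bot\alpha$, by (g1) and (g3), and is selected. In particular, the selection is non-empty.

Let $Y$ be selected and let $X$ be $\alpha$-good, so that $X\sqsubseteq Y$. Either $X\subseteq Y$, or $Y$ includes an $\alpha'$-good set, where $\alpha'\le\beta'$ and $X\nvdash\beta'$. In the second case $\alpha'\le\beta'\le\alpha$. In both cases, $Y$ implies every $\beta$ with $\alpha<\beta$.

Now let $\chi\in A$. If $\chi\in K\div\alpha$, then by (t1) every selected $Y$ implies $\alpha\vee\chi$. So $\chi\in Y$, for otherwise $Y\vdash\chi\to\alpha$ and hence $Y\vdash\alpha$. If $\chi\notin K\div\alpha$, then $\alpha\vee\chi\le\alpha$ by (t1). An $(\alpha\vee\chi)$-good set is then $\alpha$-good, and it omits $\chi$.

Therefore $\bigcap\gamma(A\bot\alpha)=A\cap(K\div\alpha)$. For $\alpha\notin K^+$, both sides equal $A$. ∎

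#### Proof of Corollary 8

Each $X\in A\bot\alpha$ satisfies $X=A\cap Cn(X)$, and hence so does each partial meet outcome. The other conditions are necessary by Theorem 7. Conversely, the conditions imply that $A$ supports $\div$, and the second half of the preceding proof applies. ∎

#### Proof of Theorem 9

The set $B_p=\Phi(B_p)$ contains $\top$ and is closed under conjunction, since a set $Y$ that serves for a conjunct also serves for the conjunction. So, for withdrawals, $B_p$-reduction says exactly that $B_p$ supports $\div$.

If $A$ is a partial meet base, Lemma 16 shows that $\div$ is a withdrawal with symmetry, that $A\subseteq B_p$, and that $A$ supports $\div$. Hence $B_p$ supports $\div$. Conversely, the stated conditions make $B_p$ a partial meet base, by Lemma 16. ∎

#### Proof of Observation 10

($\Leftarrow$) Let $\chi\in B_c\setminus(K\div\alpha)$, and take $\delta$ as in the definition of $B_c$. Some $\zeta\in B_c\cap(K\div\delta)$ implies $\chi\to\alpha$, and $Y=\{\zeta\}$ meets the condition in the definition of $\Phi$. So $B_c\subseteq\Phi(B_c)$, and Lemma 16 applies.

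($\Rightarrow$) Let $A$ be a partial meet base, and let $\chi\notin K\div\alpha$ be a conjunction of elements of $A$. By Lemma 16, applied to a missing conjunct, there is a finite $Y\subseteq A$ such that $(K\div\alpha)\cup Y$ implies $\chi\to\alpha$ but not $\alpha$. If $K\div\alpha$ is the closure of a finite set, add to $Y$ finitely many elements of $A\cap(K\div\alpha)$ that imply all of $K\div\alpha$.

Put $\delta=\bigwedge Y\to\alpha$. By Lemma 14(a), $Y\subseteq K\div\delta$ and $\alpha\notin K\div\delta$. Moreover, $K\div\alpha\subseteq K\div\delta$. In the finitely axiomatizable case, this holds by the choice of $Y$. Under (÷8), it holds because $\delta\notin K\div\alpha=K\div(\delta\wedge\alpha)$. So $\chi\to\alpha\in K\div\delta$, and $\chi\in B_c$. ∎

#### Proof of Theorem 11

We write $\varepsilon$ for the empty sequence, $si$ for $s$ extended by $i$, and $s^-$ for a non-empty $s$ with its last entry removed. Given a tree $T$, let

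$$T^*=\{s:\text{some }t\in T\text{ of the same length has }t(n)\le s(n)\text{ for all }n<|s|\}.$$

Whether $s\in T^*$ is decided by finitely many questions about $T$.

**Step 1: Special worlds.** A *world* is a truth assignment. Since $K\ne Cn(\emptyset)$, there is a consistent conjunction of literals $\pi$ with $\neg\pi\in K$. Let $J$ consist of all finite sequences $s$, and all pairs $(s,k)$ with $s\ne\varepsilon$ and $k\in\mathbb N$. Divide the atoms not occurring in $\pi$, effectively, into four families:

$$\ell_s\ (s\ne\varepsilon),\qquad e_s\ (\text{all }s),\qquad r_{s,k}\ (s\ne\varepsilon,\ k\in\mathbb N),\qquad m_j\ (j\in J).$$

The atoms $m_j$ are called *markers*. We describe a world satisfying $\pi$ by the set of these atoms that it makes true. The *special worlds* are

$$o_s=\{\ell_t:t\text{ is a non-empty initial segment of }s\},\qquad v_s=o_s\cup\{e_s\}$$

and, for $s\ne\varepsilon$,

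$$u_s=o_s\cup\{e_{s^-}\},\qquad o_{s,k}=o_s\cup\{r_{s,k}\},\qquad u_{s,k}=u_s\cup\{r_{s,k}\}.$$

Here $s$ counts as an initial segment of itself. As $i\to\infty$ and $k\to\infty$ we have, atom by atom,

$$u_{si}\to v_s,\qquad v_{si}\to o_s,\qquad o_{s,k}\to o_s,\qquad u_{s,k}\to u_s.\tag{4}$$

Along each of these sequences, every sentence eventually has the truth value that it has at the limit.

**Step 2: The operator.** For $j\in J$, let $\alpha_j=\neg(\pi\wedge\neg m_j\wedge\varphi_j)$, with $\varphi_j$ and $F_j$ as follows.

| $j$ | $\varphi_j$ | $F_j$ | Worlds of $F_j$ falsifying $\alpha_j$ |
|---|---|---|---|
| $\varepsilon$ | $\top$ | $\{o_\varepsilon\}$ | $o_\varepsilon$ |
| $s\ne\varepsilon$, $s\in T^*$ | $e_s\vee e_{s^-}$ | $\{o_s,u_s,v_s\}$ | $u_s,v_s$ |
| $s\ne\varepsilon$, $s\notin T^*$ | $e_s$ | $\{o_s,u_s,v_s\}$ | $v_s$ |
| $(s,k)$ | $e_{s^-}$ | $\{o_{s,k},u_{s,k}\}$ | $u_{s,k}$ |

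Each $\alpha_j$ lies in $K^+$. Its truth value depends on $m_j$ and on no other marker, so the $\alpha_j$ are pairwise inequivalent.

Fix an effective list of the worlds that make only finitely many atoms true, including at least one marker. Every non-tautology is false in some listed world. For $\alpha\in K^+$, let $F(\alpha)=F_j$ if $\alpha$ is equivalent to $\alpha_j$. If it is equivalent to none of them, let $F(\alpha)=\{w\}$, where $w$ is the first listed world that falsifies $\alpha$. Define

$$K\div_T\alpha=\begin{cases}\{\beta\in K:\beta\text{ is true throughout }F(\alpha)\}&\text{if }\alpha\in K^+,\\ K&\text{otherwise.}\end{cases}$$

This is a withdrawal. A sentence can be equivalent to $\alpha_j$ only if $m_j$ occurs in it. So whether $\beta\in K\div_T\alpha$ is decided effectively by finitely many questions about $T$ and $K$. In particular, the map is continuous. From now on we drop the subscript $T$.

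The operator satisfies symmetry. Suppose that $\alpha$ and $\beta$ belong to the same outcomes. Since $K$ is an outcome, either both lie in $K$ or neither does. If neither does, both contractions give $K$. If both do, we show that they are equivalent. Suppose, say, that $\neg\alpha\wedge\beta$ is consistent. Take distinct markers $m,m'$ occurring in neither sentence, and put $\delta=\alpha\vee\neg\beta\vee m\vee m'$. Then $\delta\in K^+$, and $\delta$ is equivalent to no $\alpha_j$. The single world in $F(\delta)$ satisfies $\neg\alpha\wedge\beta$. So $K\div\delta$ contains $\beta$ and omits $\alpha$, a contradiction.

For $\alpha\in K^+$, the models of $K\div\alpha$ are the models of $K$ together with the worlds in $F(\alpha)$. Indeed, since $F(\alpha)$ is finite, any other world falsifies some $\kappa\vee\theta$ with $\kappa\in K$ and $\theta$ true throughout $F(\alpha)$.

Let $C(\alpha)$ be the set of worlds in $F(\alpha)$ that falsify $\alpha$. These are exactly the models of $(K\div\alpha)\cup\{\neg\alpha\}$. So, for $A\subseteq K$, the condition $A\subseteq\Phi(A)$ is equivalent to:

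> $(*)$ If $\alpha\in K^+$ and $\chi\in A$ is false somewhere in $F(\alpha)$, there is a finite $Y\subseteq A$ such that some world of $C(\alpha)$ satisfies $Y$, and every such world falsifies $\chi$.

**Step 3: From a base to a branch.** Let $A$ be a partial meet base. By Lemma 16, it supports $\div$ and satisfies $(*)$.

Write $x\trianglelefteq y$ if every element of $A$ true in $y$ is true in $x$. This relation is transitive, and it is preserved under the limits in (4). We apply $(*)$ to the last three rows of the table. For $s\ne\varepsilon$:

- (i) $o_s\trianglelefteq u_s$. By $(*)$ for $\alpha_{(s,k)}$, an element of $A$ false in $o_{s,k}$ is false in $u_{s,k}$. So $o_{s,k}\trianglelefteq u_{s,k}$ for all $k$, and we pass to the limit.
- (ii) If $s\notin T^*$, then $u_s\trianglelefteq v_s$. By $(*)$ for $\alpha_s$, an element of $A$ false in $u_s$ is false in $v_s$.
- (iii) If $s\in T^*$ and $u_s\not\trianglelefteq v_s$, then $v_s\not\trianglelefteq u_s$. Take $\chi\in A$ true in $v_s$ and false in $u_s$. The set $Y$ given by $(*)$ for $\alpha_s$ must be satisfied by $u_s$ and not by $v_s$.

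Call $s$ *live* if $v_s\not\trianglelefteq o_s$. The sequence $\varepsilon$ is live. Indeed, $v_\varepsilon$ is not a model of $K\div\alpha_\varepsilon$. By support, it falsifies an element of $A\cap(K\div\alpha_\varepsilon)$, and that element is true in $o_\varepsilon$.

Let $s$ be live. By (4), there is $i$ such that $u_{si}\not\trianglelefteq v_{si}$. By (ii), $si\in T^*$. By (iii), $v_{si}\not\trianglelefteq u_{si}$. By (i) and transitivity, $v_{si}\not\trianglelefteq o_{si}$. So every live sequence has a live child in $T^*$.

Always choosing the least such child gives a branch $h$ of $T^*$, arithmetical in $A$ and $T$. The tree

$$\{t\in T:t(n)\le h(n)\text{ for all }n<|t|\}$$

is finitely branching and has nodes of every length. By König's lemma it has a branch, and its leftmost branch is arithmetical in $h$ and $T$. This proves (a).

**Step 4: From a branch to a base.** Let $g$ be a branch of $T$, and put

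$$H=\{s:s(n)\ge g(n)\text{ for all }n<|s|\}\subseteq T^*.$$

Let $A$ be the set of $\chi\in K$ such that, for all $s\ne\varepsilon$:

- (A1) for every $k$, if $\chi$ is true in $u_{s,k}$, then it is true in $o_{s,k}$;
- (A2) if $s\notin H$, then $\chi$ has the same truth value in $u_s$ and $v_s$.

Both conditions are preserved by conjunction and disjunction. By (A1) and (4), an element of $A$ false in $o_s$ is false in $u_s$.

For $s\in H$, put

$$\eta_s=\neg\Big(\pi\wedge e_s\wedge\bigwedge_{i<g(|s|)}\neg\ell_{si}\Big).$$

The special worlds that falsify $\eta_s$ are exactly $v_s$ and the worlds $u_{si}$ and $u_{si,k}$ with $si\in H$. Also $\neg\pi\vdash\eta_s$. Hence $\eta_s\in A$.

*$A$ satisfies $(*)$.* Let $\chi\in A$ be false somewhere in $F(\alpha)$. There are four cases.

1. $F(\alpha)$ is a singleton. Then $F(\alpha)=C(\alpha)$, and we take $Y=\emptyset$.
2. $F(\alpha)=F_{(s,k)}$. By (A1), $\chi$ is false in $u_{s,k}$. Take $Y=\emptyset$.
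3. $F(\alpha)=F_s$ with $s\notin H$. Then $\chi$ is false in $u_s$ or $v_s$, and hence in both by (A2). Take $Y=\emptyset$.
4. $F(\alpha)=F_s$ with $\varepsilon\ne s\in H$. Then $C(\alpha)=\{u_s,v_s\}$, and $\chi$ is false in at least one of these worlds. Of the two, only $u_s$ satisfies $\eta_s$, and only $v_s$ satisfies $\eta_{s^-}$. Take $Y=\{\eta_s\}$ if $\chi$ is false in $u_s$, and $Y=\{\eta_{s^-}\}$ otherwise.

*$A$ supports $\div$.* Call a sentence *harmless* if it contains no atom $e_t$, or if it is true in all special worlds. The worlds compared in (A1) and (A2) differ only on atoms $e_t$. So harmless sentences satisfy both conditions.

Let $y$ be a world that is not a model of $K$. Some harmless $\kappa\in K$ is false in $y$. If $y$ satisfies $\pi$, take $\kappa=\neg\pi$. Otherwise take $\kappa=\pi\vee\kappa'$, with $\kappa'\in K$ false in $y$. This shows that $Cn(A)=K$.

Now let $\alpha\in K^+$, and suppose also that $y\notin F(\alpha)$. We need an element of $A$ that is true throughout $F(\alpha)$ and false in $y$. It is enough to find a harmless $\theta$ with these two properties, for then $\kappa\vee\theta$ will do.

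Case 1) $F(\alpha)=\{w\}$, where $w$ makes a marker $m$ true. If $m$ is false in $y$, take $\theta=m$. Otherwise take $\theta=m\to\lambda$, where $\lambda$ is a literal true in $w$ and false in $y$.

Case 2) $F(\alpha)=F_j$. The worlds of $F_j$ agree on all atoms other than the $e_t$. If $y$ differs from them on such an atom, take a literal for $\theta$. If $y$ makes two distinct atoms $e_t,e_{t'}$ true, take $\theta=\neg(e_t\wedge e_{t'})$. Otherwise, since $y\notin F_j$, the world $y$ results from $o_s$ (if $j=s$) or $o_{s,k}$ (if $j=(s,k)$) by adding exactly one atom $e_t$.

Every special world containing $e_t$ contains $\ell_t$ (if $t\neq\varepsilon$), and contains no $\ell_{t'}$ with $|t'|\ge|t|+2$. So $\theta$ is true in all special worlds in each of the first three subcases below.

- If $j=(s,k)$, then $t\ne s^-$. Take $\theta=\neg(e_t\wedge r_{s,k})$.
- If $j=s$ and $t$ is not an initial segment of $s$, take $\theta=e_t\to\ell_t$.
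- If $j=s$ and $|t|\le|s|-2$, take $\theta=\neg(e_t\wedge\ell_s)$.
- Otherwise $j=s$, and $y$ is $v_s$ or $u_s$. Since $y\notin F_j$, we must have $s=\varepsilon$ and $y=v_\varepsilon$. Here $\eta_\varepsilon$ is the required element of $A$.

Thus $A\cap(K\div\alpha)$ and $K\div\alpha$ have the same models. By Lemma 16, $A$ is a partial meet base. This proves (b).

**Step 5: Completeness.** The conditions in Lemma 16 quantify only over sentences and finite sets of sentences, so they are Borel in the pair $(\div,A)$. Hence the set of operators that have a partial meet base is analytic. By (a) and (b), its preimage under $T\mapsto\div_T$ is the set of trees that have a branch. So it is complete analytic. ∎

#### Proof of Corollary 12

Quantifiers over sentences amount to countable unions and intersections. So the part of a generalized postulate that follows its set quantifiers is a Borel condition on the operator and the sets. The postulate therefore defines a coanalytic set of operators, and so does any countable set of such postulates. There are only countably many first-order postulates.

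If either class in the statement were coanalytic, its preimage under $T\mapsto\div_T$ would be too. By Theorem 11, that preimage is the set of trees that have a branch, which is not coanalytic. ∎

#### Proof of Corollary 13

(a) Let $K=Cn(\{p\})$, and let $T$ be a decidable tree with a branch but no hyperarithmetical branch. Then $\div_T$ is decidable, and it has a partial meet base by Theorem 11(b). A hyperarithmetical partial meet base would give a hyperarithmetical branch, by Theorem 11(a). The operator is also generated by kernel contraction, so $B_k$ is a kernel base by Theorem 5. By its definition, $B_k$ is arithmetical.

(b) By induction on the countable ordinal $\xi$, the condition $\chi\in B^\xi$ is Borel in $\div$. If $B^\xi=B_p$ held for every withdrawal on $K$, then by Theorem 9 the operators generated by partial meet contraction would form a Borel set. This contradicts Theorem 11. ∎
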